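\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\sign}{sign}

\title{Espionage by Small Orders\\ in the Minority Game with Noise Traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much is inside information worth in a market of inductive agents? We consider the Minority Game with $N$ speculators, producers and a positive density of noise traders, with two strategies per speculator, random histories and zero initial scores. We add one trader who sees only the public record. His orders never exceed one unit, but they may be as small as an inverse power of $N$. We prove that, for every value of $\alpha=P/N$, polynomially many rounds and operations let him reconstruct exactly the difference between the two strategies of every speculator who is not too rarely close to switching. Suppose further that the payoff saturates at a level of at most $\sqrt N$, as does the sign payoff interpolated linearly on $[-1,1]$. Then he forecasts the exact net order of the speculators and producers in all but a vanishing fraction of the rounds. He earns what a spy who sees all their orders would earn, which is of order $\sqrt N$ per round. For the linear payoff we bound the number of wrong forecasts in terms of the number of abnormally large outcomes. The proofs make no assumption of stationarity, mixing or independence between agents.
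\end{abstract}

\section{Introduction}

The Minority Game (MG) \cite{CZ} has a symmetric phase, in which the current history says nothing about the average outcome, and an asymmetric phase, in which it does \cite{Savit,CMZe}. The first is usually called efficient. Challet, Marsili and Zhang \cite{CMZ} added producers and noise traders to the game and asked what a better equipped agent can gain. They gave her more strategies, a longer memory, or advance knowledge of the orders of some other agents. In their simulations spying was a much safer source of advantage than a longer memory.

This leaves a basic question open. Does a spy know anything that an honest trader, with a small capital and a reasonable computer, cannot find out by himself? The honest trader faces an inverse problem. He sees one noisy number per round, and he must infer the strategies of the crowd that produced it.

This problem is known as reverse engineering. It has been approached by training a second game on the output of the first \cite{Johnson,Lamper,AS}, by recursive estimation of the composition of the population \cite{Gupta}, and by genetic algorithms \cite{WSS}. These studies are numerical, and ref.~\cite{WSS} names the size and ruggedness of the search space as the main obstacle. With $N$ agents and $P$ histories there are exponentially many candidates in $NP$. We know of no earlier procedure which provably recovers the strategies in polynomial time when $P$ is proportional to $N$. The view that the efficiency of a market depends on the computing power of the observer is developed in ref.~\cite{HLV}.

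We give such a procedure for the market of ref.~\cite{CMZ} with noise traders. It is run by one additional agent who may place fractional orders. Now and then the other agents cancel exactly, and his order alone moves the scores. Short sequences of such rounds obey exact identities, so that nothing needs to be known about the stationary state.

Several tools come from elsewhere. Learning a system from rare short patterns in a single trajectory goes back to work on Glauber dynamics \cite{BGS,GMM}; ref.~\cite{GMM} also uses repeated updates to measure a squared difference of probabilities. There the spins are observed, whereas our agents are hidden. The random contraction of a moment tensor in appendix~\ref{app:moments} follows refs.~\cite{MSS,SS}, and the step after it is a minimum variance filter in the manner of Capon \cite{Capon}. The longer calculations are placed in the appendices.

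\section{Main results}

All results concern the model of section~\ref{sec:model}: two strategies per speculator, random histories, zero initial scores and a positive density of noise traders. They hold for every fixed $\alpha=P/N$ and large $N$. The additional agent is called the \emph{prober}.

\begin{enumerate}
\item Market impact is a measuring device. Orders of polynomially small size give exactly unbiased estimates of quantities which single out the speculator who is about to switch (Lemma~\ref{lem:probe}).

\item Strategies can be read from the public record. In polynomial time the prober recovers, without a single wrong entry, the difference between the two strategies of each speculator who is close to switching in at least an inverse polynomial fraction of the rounds. This holds for linear and for saturating payoffs (Theorem~\ref{thm:main}).

\item If the payoff saturates at a level of at most $\sqrt N$, he forecasts the net order of all speculators and producers exactly, except in a fraction $N^{-k}$ of the rounds, for any fixed $k$. For the linear payoff the bound has a second term, which counts abnormally large outcomes (Theorem~\ref{thm:forecast}).

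\item For these saturating payoffs he earns as much as a spy who sees the orders of all speculators and producers. This gain is of order $\sqrt N$ per round in both phases and at the critical point (Corollary~\ref{cor:gain}).

\item Secrets do last for a while. No trader can recover a positive fraction of the strategies in $o(N^2)$ rounds (Proposition~\ref{prop:lower}).
\end{enumerate}

The exponents of our polynomials are large. The results show what is possible in principle, and are not a practical trading method.

\section{Formalism and review}\label{sec:model}

We follow ref.~\cite{CMZ}. Fix $\alpha>0$, $0\le c<1$, $\rho\ge0$ and $\eta>0$. There are $P=\lfloor\alpha N\rfloor$ histories, $N$ speculators, $\lfloor\rho N\rfloor$ producers and $N_0=\eta N+O(1)$ noise traders. As usual the total number of players, the prober included, is odd. The histories $\mu(t)$ are independent and uniform.

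Speculator $i$ has two strategies $a_{\uparrow,i},a_{\downarrow,i}\in\{\pm1\}^P$. The first is uniformly random, and the second agrees with it at each entry independently with probability $c$. Each producer has one uniformly random strategy. Different agents draw their strategies independently. Put
\[
\xi_i=\tfrac12(a_{\uparrow,i}-a_{\downarrow,i})\in\{0,\pm1\}^P,\qquad
\omega_i=\tfrac12(a_{\uparrow,i}+a_{\downarrow,i}),
\]
and let $\Omega$ be the sum of the $\omega_i$ and of the producers' strategies. Each noise trader tosses a new fair coin in every round; their net order is $\zeta(t)$. If the prober's order is $b(t)$, the outcome is
\begin{equation}
A(t)=B(t)+\zeta(t)+b(t),\qquad
B(t)=\Omega^{\mu(t)}+\sum_{i=1}^N\xi_i^{\mu(t)}s_i(t).
\end{equation}
Note that $B(t)+\zeta(t)$ is an even integer. Speculators use their best strategy, $s_i=\sign\Delta_i$ with $\sign0=1$, where
\begin{equation}
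\Delta_i(t+1)=\Delta_i(t)-\xi_i^{\mu(t)}\varphi(A(t)),\qquad \Delta_i(0)=0,\qquad
\varphi(A)=\max(-\Lambda,\min(\Lambda,A)).
\end{equation}
The saturation level $\Lambda\in\{1,2,\dots,\infty\}$ may depend on $N$. The choice $\Lambda=\infty$ is the linear game of ref.~\cite{CMZ}. The choice $\Lambda=1$ agrees with the sign payoff of ref.~\cite{CZ} at every nonzero integer outcome, and interpolates it linearly on $[-1,1]$.

The scores are linear functions of $P$ common variables (see also ref.~\cite{MC}). With $e_\mu$ the coordinate vectors, put
\[
z(t)=\sum_{\tau<t}\varphi(A(\tau))\,e_{\mu(\tau)},\qquad
\Delta_i(z)=-\xi_i\cdot z,\qquad
B^\mu(z)=\Omega^\mu+\sum_i\xi_i^\mu\sign\Delta_i(z).
\]
Then $\Delta_i(t)=\Delta_i(z(t))$ and $B(t)=B^{\mu(t)}(z(t))$. The state $z(t)$ is public. The function $B^\mu(z)$ is the secret.

\subsection{The prober}

The prober knows the parameters of the model, his own orders, and the record of histories and outcomes since time $0$. He knows nobody's strategies.

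Let $\theta$ be a negative power of $N$, fixed below. In each round, independently of everything else, he \emph{probes} with probability $N^{-2}$. His order is then one of four equally likely types: $0$, $+\theta$, $-\theta$, or a \emph{dither}, which is a uniform random number in $(-1,1)$. In the other rounds he plays $\pm1$, by any rule based on the past and on $\mu(t)$.

Computation is counted in operations on real numbers. Draws of uniform and Gaussian variables and diagonalizations of symmetric matrices of polynomial size are allowed.

\subsection{Notations on averages}

We write $\cF_t$ for everything that precedes round $t$, and $\avg{X}$ for the average of $X_t$ over a given stretch of $T$ consecutive rounds. Suppose that $X_t$ is determined by $\cF_{t+m}$, that $|X_t|\le Y$ and that $T\ge m$. Azuma's inequality, applied to each residue class of $t$ modulo $m$, gives
\begin{equation}\label{eq:azuma}
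\Pr\Big(\big|\avg{X_t-\E[X_t\mid\cF_t]}\big|>u\Big)\le2m\exp\Big(-\frac{u^2T}{16mY^2}\Big).
\end{equation}
Throughout, $N$ is large and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. The operator norm is $\|\cdot\|$, and ``const'' is a positive number independent of $N$.

\subsection{Typical strategies}

Let $n=(1-c)P$ and $x_i=\xi_i/|\xi_i|$. The following standard facts are checked in appendix~\ref{app:typical}.

\begin{lemma}\label{lem:typical}
There are constants $K,\delta_0>0$ such that, with probability tending to one, the strategies satisfy:
\begin{enumerate}
\item[(a)] $|\xi_i\cdot\xi_j/n-\delta_{ij}|\le N^{-1/3}$ for all $i,j$;
\item[(b)] $\sum_i(x_i\cdot v)^2\le K|v|^2$ for all $v$, and $\sum_\mu B^\mu(z)^2\le KNP$ for all $z$;
\item[(c)] for all $z$, at most $n/16$ histories have $|B^\mu(z)|\le\delta_0\sqrt N$.
\end{enumerate}
\end{lemma}

We call such strategies \emph{typical}. They are kept fixed until section~\ref{sec:lower}, so that probabilities refer to the dynamics and to the prober's random draws.

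Let $\delta\in(0,1)$ be a small constant, depending only on $K$, as required in appendix~\ref{app:moments}. Choose a constant $L$ with $KP/L^2\le\delta^2n/16$. A history $\mu$ is \emph{calm} at $z$ if $|B^\mu(z)|\le L\sqrt N$. By (b), at every $z$ all but $\delta^2n/16$ histories are calm.

For integers $x$ with the parity of $N_0$, write $\Pr(\zeta=-x)=\kappa\,q(x)$, where $\max q=1$. Then $\kappa$ is of order $N^{-1/2}$, $q$ is even, and
\[
q(x+2)/q(x)=(N_0-x)/(N_0+x+2).
\]
Hence $q(x)\ge\exp(-\mathrm{const}\,x^2/N)$ for $|x|\le N_0/2$, and there is a constant $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:q}
q(x)\ge\gamma\quad(|x|\le L\sqrt N+2),\qquad
|q(x\pm2)-q(x)|\ge\frac{\gamma}{\sqrt N}\quad(\delta_0\sqrt N\le|x|\le L\sqrt N).
\end{equation}
Finally, fix an integer $M$ with $(1-\gamma^2)^{2M}\le\delta^2/8$.

\section{Market impact as a probe}\label{sec:probe}

Write $q^\nu(z)=q(B^\nu(z))$ and let $d\in\{0,\pm\theta\}$. Up to an event of probability zero, $A(t)=d$ means that the prober played $d$ and that the other agents cancelled exactly. Therefore
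\begin{equation}\label{eq:tie}
\Pr\big(\mu(t)=\nu,\ A(t)=d\mid\cF_t\big)=\frac{\kappa}{4N^2P}\,q^\nu(z(t)),
\end{equation}
and on this event $z(t+1)=z(t)+d\,e_\nu$.

A \emph{script} is a word $(\nu_1,d_1)\cdots(\nu_\ell,d_\ell)$ with all $d_l\in\{0,\pm\theta\}$. Its \emph{value} at $z$ is
\[
\prod_{l=1}^{\ell}q^{\nu_l}\Big(z+\sum_{j<l}d_je_{\nu_j}\Big).
\]
Take the indicator that the record $(\mu,A)$ spells the script starting at round $t$, and multiply it by $(4N^2P/\kappa)^\ell$. By Eq.~\eqref{eq:tie}, the expectation of this statistic given $\cF_t$ is the value of the script at $z(t)$.

We may also end with a \emph{reading} of $\mu$, that is, multiply the statistic by
\[
P\,\mathbf 1\{\mu(t+\ell)=\mu\}\,[A(t+\ell)-b(t+\ell)].
\]
This multiplies the conditional expectation by $B^\mu$, evaluated at the end point of the script. A reading moves the state by an uncontrolled amount, so we use only one, in the last position.

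A script is \emph{closed} if $\sum_ld_le_{\nu_l}=0$. Values multiply when any script is appended to a closed one. Thus polynomials in the values of closed scripts can be estimated without bias.

For a history $\nu$ and a sign $\epsilon$, put
\[
z'=z+\epsilon\theta e_\nu,\qquad
\pi_{\nu\epsilon}=q^\nu(z)\,q^\nu(z'),\qquad
m_{\nu\epsilon}=1-(1-\pi_{\nu\epsilon})^M\in[0,1].
\]
We shall measure the vector $F(z)$ and the matrix $R(z)$ with entries
\begin{align}
F^\nu(z)&=\sum_{\epsilon=\pm1}\epsilon\,m_{\nu\epsilon}\sum_{\mu}\big[q^\mu(z')-q^\mu(z)\big]^2,\\
R^{\nu\mu}(z)&=\frac12\sum_{\epsilon=\pm1}\epsilon\,m_{\nu\epsilon}\big[B^\mu(z)-B^\mu(z')\big].
\end{align}
They always satisfy $|F^\nu|\le P$ and $|R^{\nu\mu}|\le2N$.

Call $z$ \emph{critical for $i$} if $-\theta\le\Delta_i(z)<\theta$. Call it \emph{singular} if $|\Delta_i(z)|\le\theta$ for two different speculators.

\begin{lemma}\label{lem:probe}
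\begin{enumerate}
\item[(i)] Each entry of $F^{\otimes4}$ and of $F^{\otimes4}\otimes R$ at $z(t)$ is the expectation, given $\cF_t$, of a statistic of the next $10M+9$ rounds. This statistic is bounded by a power of $N$ and is computable in polynomial time.
\item[(ii)] If $z$ is critical for nobody, then $F(z)=0$.
\item[(iii)] Let $z$ be critical for $i$ and not singular, and let $y=\xi_i\sign\Delta_i(z)$. There are a number $w>0$ and a vector $\tilde y$ such that
\begin{equation}\label{eq:mask}
|\tilde y|\le|y|,\qquad|\tilde y-y|\le\tfrac12\delta|y|,
\end{equation}
and $F(z)=w\tilde y$, $R(z)=\tilde y\otimes y$, $|F(z)|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The closed script $(\mu,0)$ has value $q^\mu(z)$. For $j=0,1,2$, the closed script $(\nu,\epsilon\theta)(\mu,0)^j(\nu,-\epsilon\theta)$ has value $\pi_{\nu\epsilon}\,q^\mu(z')^j$. Also, $m_{\nu\epsilon}$ is $\pi_{\nu\epsilon}$ times a polynomial of degree $M-1$ in $\pi_{\nu\epsilon}$. Expanding the square, $F^\nu$ is a combination, with bounded coefficients, of the values of $O(P)$ closed scripts of length at most $2M+2$.

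The scripts $(\nu,\epsilon\theta)(\nu,-\epsilon\theta)$ and $(\nu,\epsilon\theta)(\nu,0)$ have the same value $\pi_{\nu\epsilon}$, but they end at $z$ and at $z'$. Followed by a reading, they give $\pi_{\nu\epsilon}B^\mu(z)$ and $\pi_{\nu\epsilon}B^\mu(z')$. So $R^{\nu\mu}$ needs at most $2M+1$ rounds. Now concatenate, putting $R$ last.

(ii) No speculator switches between $z$ and $z'$.

(iii) Only speculator $i$ can switch. She does so exactly when $\epsilon=y^\nu$, and then $B^\mu(z')=B^\mu(z)-2y^\mu$ for all $\mu$. This gives the formulas for $F$ and $R$, with
\[
\tilde y^\nu=y^\nu m_{\nu,y^\nu}\quad(\tilde y^\nu=0\text{ if }y^\nu=0),\qquad
w=\sum_\mu\big[q(B^\mu(z)-2y^\mu)-q(B^\mu(z))\big]^2 .
\]
For calm $\nu$ we have $\pi_{\nu\epsilon}\ge\gamma^2$ by Eq.~\eqref{eq:q}. Hence
\[
|\tilde y-y|^2\le\delta^2n/16+\delta^2|y|^2/8\le\delta^2|y|^2/4 .
\]
By Lemma~\ref{lem:typical}, at least $n/2$ histories have $y^\mu\ne0$ and $\delta_0\sqrt N\le|B^\mu(z)|\le L\sqrt N$. Thus $w\ge\gamma^2n/(2N)$, and $|F|\ge\mathrm{const}\sqrt N\ge1$.
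\end{proof}

The prober therefore sees a blurred copy $\tilde y$ of the vector of the critical speculator. The blur depends on the state in a way that we do not control. The last factor of $R$ is not blurred, and this is what makes exact recovery possible.

\section{Hesitant speculators}

Fix $D\ge1$. Speculator $i$ is \emph{hesitant} in round $t$ if
\begin{equation}
|\Delta_i(t)|\le h,\qquad h=\min\big(\Lambda,\,D\sqrt{N\ln N}\big).
\end{equation}
If she switches strategy between rounds $t$ and $t+1$, then $|\Delta_i(t)|\le|\varphi(A(t))|$. So for $\Lambda\le\sqrt N$ every speculator is hesitant just before each of her switches.

The next two lemmas say that, up to powers of $N$ which do not depend on $\theta$, a hesitant speculator becomes critical with probability $\theta$, whereas singular states have probability at most $\theta^2$.

\begin{lemma}\label{lem:hit}
There is an integer $k_0$, independent of $\theta$ and $\Lambda$, with the following property. If $i$ is hesitant in round $t$, then $z(t+1)$ is critical for $i$ with probability at least $\theta N^{-k_0}$ given $\cF_t$.
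\end{lemma}

\begin{proof}
With probability at least $\mathrm{const}\,N^{-2}$, the prober dithers and the history $\mu$ is calm with $\xi_i^\mu\ne0$. Given this and $\mu$, the outcome has a density which on $[-h,h]$ is at least
\[
\tfrac12\kappa\exp\big(-\mathrm{const}\,(L\sqrt N+h+1)^2/N\big).
\]
This exceeds a fixed negative power of $N$. On $[-h,h]$ we have $\varphi(A)=A$, so that $|\Delta_i(t+1)|=|A-\xi_i^\mu\Delta_i(t)|$. The outcomes in $[-h,h]$ for which this is less than $\theta$ fill an interval of length at least $\theta$.
\end{proof}

\begin{lemma}\label{lem:double}
Let $t\ge N^3$. Given $\cF_{t-N^3}$, the probability that $z(t)$ is singular is at most $N^{15}\theta^2$, and the probability that $\Delta_i(t)=0$ for some $i$ is at most $\exp(-N^{1/3})$.
\end{lemma}

The proof is given in appendix~\ref{app:double}.

\section{Espionage}

The vectors $\omega_i$ affect the record only through their sum, and exchanging the names of two strategies changes the sign of $\xi_i$. The natural target of an observer is therefore the set of the vectors $\pm\xi_i$. For $c=0$ these are the strategies themselves.

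\begin{theorem}\label{thm:main}
Consider the model of section~\ref{sec:model}, with any $\alpha>0$, $0\le c<1$, $\rho\ge0$ and $\eta>0$, and fix integers $k,D\ge1$. There are an exponent $C$, an order size $\theta\ge N^{-C}$ and a randomized algorithm for which the following holds for large $N$, all typical strategies, every $\Lambda$ and every rule for the prober's $\pm1$ orders.

The algorithm reads $z(t)$, $\mu(t)$, $A(t)$ and $b(t)$ over any fixed stretch of $T\ge N^C$ rounds. It returns a list of vectors after a number of operations polynomial in $T$. With probability at least $1-e^{-N}$:
\begin{enumerate}
\item[(i)] every vector on the list is $\xi_i$ or $-\xi_i$ for some speculator $i$;
\item[(ii)] the list contains $\xi_i$ or $-\xi_i$ for every speculator $i$ who is hesitant in at least $TN^{-k}$ rounds of the stretch.
\end{enumerate}
\end{theorem}

The speculators are found one at a time, by means of the following proposition. It is proved in appendix~\ref{app:moments}.

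\begin{proposition}\label{prop:moments}
On a finite probability space, let $I$ be a random index and $y=\pm\xi_I$, with an arbitrary random sign. Let $\tilde y$ be any random vector obeying Eq.~\eqref{eq:mask}, and $v=\tilde y/|\tilde y|$. There is a randomized polynomial time algorithm whose input is the pair of tensors
\begin{equation}\label{eq:moments}
\E\big[v^{\otimes4}\big],\qquad\E\big[v^{\otimes4}\otimes\tilde y\otimes y\big],
\end{equation}
each with an error of norm at most $N^{-20}$. With probability at least $1-e^{-N^2}$ it returns $\pm\xi_j$ for some $j$ with $\Pr(I=j)>0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=N^{-k-k_0-50}$ and $\cM_0=\theta N^{-k-k_0}$. For a set $\cL$ of speculators, let $\psi_\cL(z)$ be the indicator that $|\xi_j\cdot z|>\theta$ for all $j\in\cL$. The prober can compute it once he knows these $\xi_j$ up to sign. Let $\cT_\cL$ be the set of rounds of the stretch in which $z(t)$ is not singular and is critical for a speculator outside $\cL$. By Lemma~\ref{lem:probe}(ii),
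\begin{equation}\label{eq:peel}
\psi_\cL(z(t))\,F(z(t))=\mathbf 1\{t\in\cT_\cL\}\,F(z(t))\qquad\text{if $z(t)$ is not singular.}
\end{equation}

We apply Eq.~\eqref{eq:azuma} with $u=\theta^2$. If $C$ is large enough, each application fails with probability at most $e^{-N^2}$, and the $N^3$ rounds at either end of the stretch change each average by less than $\theta^2$. We may thus take a union bound over all entries, all speculators and all $2^N$ sets $\cL$. Outside an event of probability $\frac12e^{-N}$, three things hold.
\begin{enumerate}
\item The fraction of singular rounds is at most $2N^{15}\theta^2$ (Lemma~\ref{lem:double}).
\item Each speculator who is hesitant in a fraction at least $N^{-k}$ of the rounds is critical in a fraction at least $\cM_0-2\theta^2$ (Lemma~\ref{lem:hit}).
\item For every $\cL$, the time average of $\psi_\cL(z(t))$ times a statistic of Lemma~\ref{lem:probe}(i) is within $2\theta^2$ of the corresponding entry of $\avg{\psi_\cL F^{\otimes4}}$ or $\avg{\psi_\cL F^{\otimes4}\otimes R}$.
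\end{enumerate}

The entries of $F^{\otimes4}$ and $F^{\otimes4}\otimes R$ are $O(N^5)$. By points 1 and 3 and Eq.~\eqref{eq:peel}, the prober therefore knows the entries of
\begin{equation}\label{eq:raw}
\frac1T\sum_{t\in\cT_\cL}F(z(t))^{\otimes4},\qquad
\frac1T\sum_{t\in\cT_\cL}F(z(t))^{\otimes4}\otimes R(z(t))
\end{equation}
within $N^{21}\theta^2$. The error in norm is at most $N^{25}\theta^2$. Contracting the indices of the first tensor in pairs, he knows
\[
\cM_\cL=\frac1T\sum_{t\in\cT_\cL}|F(z(t))|^4
\]
within $N^{24}\theta^2=o(\cM_0)$.

The algorithm starts with $\cL$ empty, and stops when its estimate of $\cM_\cL$ is below $\cM_0/4$. Suppose that some speculator outside $\cL$ is hesitant in at least $TN^{-k}$ rounds. Then points 1 and 2 and the bound $|F|\ge1$ give $\cM_\cL\ge\cM_0/2$. So the algorithm cannot stop before (ii) is satisfied.

If it does not stop, then $\cM_\cL\ge\cM_0/5$. Give each $t\in\cT_\cL$ the probability $|F(z(t))|^4/(T\cM_\cL)$. Let $I$ be the critical speculator, and take $y$ and $\tilde y$ from Lemma~\ref{lem:probe}(iii). Since $v=F/|F|$, the tensors \eqref{eq:raw} divided by $\cM_\cL$ are exactly the moments \eqref{eq:moments}. These have norm $O(N)$, so the prober knows them with an error
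\[
O(N^{25}\theta^2/\cM_0)=O(N^{-25}).
\]
Proposition~\ref{prop:moments} now yields $\pm\xi_j$ for some $j\notin\cL$. He adds it to the list and repeats. There are at most $N$ repetitions, so the proposition fails in one of them with probability at most $Ne^{-N^2}$.
\end{proof}

\section{Gain}

Speculators who are missing from the list rarely hesitate. As long as they do not switch they behave like producers, and their net order can be measured by averaging.

\begin{theorem}\label{thm:forecast}
Under the assumptions of Theorem~\ref{thm:main}, there are an exponent $C$, an order size $\theta\ge N^{-C}$ and a forecast $\hat B(t)$ with the following property. The prober computes $\hat B(t)$ from the past and from $\mu(t)$, with polynomially many operations in $N$ per round. For $N^C\le T\le\exp(N^{1/4})$, with probability tending to one,
\begin{equation}\label{eq:errors}
\#\{t<T:\hat B(t)\ne B(t)\}\le TN^{-k}+N^3X,\qquad
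X=\#\big\{t<T:|\varphi(A(t))|>D\sqrt{N\ln N}\big\}.
\end{equation}
If $\Lambda\le\sqrt N$, and in particular for the interpolated sign payoff, then $X=0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $k+5$ in place of $k$ to consecutive epochs. Their length $T_1\ge N^{k+4}$ is a fixed power of $N$. After each epoch, merge the output into a list $\cL$, keeping one vector per speculator. With probability tending to one, all these applications succeed.

Using the current list, put
\[
B^\mu_\cL(z)=\sum_{j\in\cL}\xi_j^\mu\sign(-\xi_j\cdot z).
\]
By Lemma~\ref{lem:double} we may assume that no $\Delta_j(t)$ vanishes for $N^3\le t<T$. The unknown signs of the listed vectors then have no effect on $B_\cL$.

In round $t$, with $\mu=\mu(t)$, average $A(\tau)-b(\tau)-B^\mu_\cL(z(\tau))$ over those of the last $N^3$ rounds in which $\mu(\tau)=\mu$. Round the result to the nearest integer (take $0$ if there is no such round) and add $B^\mu_\cL(z(t))$. This defines $\hat B(t)$.

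By Hoeffding's inequality, outside an event of probability $T\exp(-\mathrm{const}\,N)$, every history occurs at least $\mathrm{const}\,N^2$ times in every window of $N^3$ rounds, and the mean of $\zeta$ over these occurrences has modulus less than $1/2$. Hence, for $t\ge2N^3$, the forecast is exact unless a speculator outside $\cL$ has switched during the last $N^3$ rounds.

Call a complete epoch bad if some speculator, not listed at its start, is hesitant in at least $T_1N^{-k-5}$ of its rounds. Each bad epoch enlarges the list, so there are at most $N$ of them. In any other complete epoch, at most $T_1N^{-k-4}$ rounds have a hesitant unlisted speculator. A switch by a speculator who is not hesitant can occur only in a round counted by $X$. We count as wrong the bad epochs, the last incomplete epoch and the first $2N^3$ rounds of each epoch. The number of wrong forecasts is then at most
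\[
(N+1)T_1+2N^3\,T/T_1+N^3\big(TN^{-k-4}+X\big).
\]
This gives Eq.~\eqref{eq:errors} when $T\ge N^{k+2}T_1$.
\end{proof}

For the linear payoff, the second term of Eq.~\eqref{eq:errors} is negligible for large $D$ if the observed values of $A/\sqrt N$ have Gaussian tails. We do not prove that they do. Our unconditional statement on the gain is therefore restricted to saturating payoffs.

A spy with orders $\pm1$, who sees the orders of all speculators and producers but not the coins of the noise traders, maximizes his expected gain $-b(t)A(t)$ in round $t$ by playing $-\sign B(t)$. This gain is $|B(t)|-1$, where the $-1$ is his market impact.

\begin{corollary}\label{cor:gain}
Let $\Lambda\le\sqrt N$, and take $k=2$, $D=1$ and $T$ as in Theorem~\ref{thm:forecast}. Let the prober play $-\sign\hat B(t)$ whenever he does not probe. With probability tending to one, his order equals $-\sign B(t)$ in all but $3T/N^2$ of the first $T$ rounds, and
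\begin{equation}
\avg{-bA}=\avg{|B|}-1+o(1),\qquad
\tfrac12\delta_0\sqrt N\le\avg{|B|}\le2\sqrt{KN}.
\end{equation}
\end{corollary}

\begin{proof}
With probability tending to one there are at most $2T/N^2$ probing rounds and at most $T/N^2$ wrong forecasts. Since $|B|\le(1+\rho)N$, these rounds contribute $O(1/N)$ to $\avg{bB}$ and to $\avg{|B|}$. Also $\avg{b^2}=1-o(1)$. The variables $b(t)\zeta(t)$ have conditional mean zero, so $\avg{b\zeta}=o(1)$ by Eq.~\eqref{eq:azuma}. This proves the identity. By Lemma~\ref{lem:typical},
\[
\tfrac{15}{16}\delta_0\sqrt N\le\E\big[|B(t)|\,\big|\,\cF_t\big]=\frac1P\sum_\mu|B^\mu(z(t))|\le\sqrt{KN},
\]
and Eq.~\eqref{eq:azuma} gives the bounds.
\end{proof}

\section{How long does a secret last?}\label{sec:lower}

The usual time scale of the game is $P$ rounds. A standard entropy argument \cite{CT} shows that reconstruction must take much longer. In this section probabilities include the draw of the strategies.

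\begin{proposition}\label{prop:lower}
Fix $\beta\in(0,1]$. Suppose that a trader, with any orders and unlimited computation, writes down at most $N$ vectors after $T$ rounds. If with probability at least $1/2$ they include $\xi_i$ or $-\xi_i$ for at least $\beta N$ speculators, then $T\ge\mathrm{const}\,\beta N^2$ for large $N$.
\end{proposition}

\begin{proof}
In round $t$, the only new information on the strategies is carried by the integer $B(t)+\zeta(t)$. Its second moment is $O(N)$ (appendix~\ref{app:typical}), so its entropy is at most $\frac12\ln N+O(1)$. Given the strategies, the past and $\mu(t)$, its entropy is that of $\zeta(t)$, which is at least $\ln(1/\kappa)=\frac12\ln N-O(1)$. By the chain rule, the mutual information between the strategies and the list is $O(T)$.

Let $p=\max(c,(1-c)/2)<1$. A list independent of the strategies succeeds with probability at most $2^N(2Np^P)^{\beta N}\le\exp(-\mathrm{const}\,\beta N^2)$. The data processing inequality, applied to the event of success, shows that the mutual information is at least $\mathrm{const}\,\beta N^2-\ln2$.
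\end{proof}

\section{Conclusions}

In the MG with noise traders and a payoff which saturates at a level of at most $\sqrt N$, the advantage of a spy is temporary. A trader who may split one unit into small orders acquires the same forecast in polynomial time, whatever the value of $\alpha$. The symmetric phase gives no protection against him.

The noise traders play an unusual part here. In Kyle's model \cite{Kyle} they hide the informed trader. In ours they make it possible for the market to cancel at almost every history, and this is what lets a small order be felt.

Several questions remain open. For the linear payoff we have not excluded speculators who switch only by jumping over their threshold, in rounds with very large outcomes. Our method does not cover integer orders, markets without noise traders, or real histories. The gap between $N^2$ and our number of rounds is also wide.

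\appendix

\section{Typical strategies}\label{app:typical}

We prove Lemma~\ref{lem:typical}. The entries $\xi_i^\mu$ are independent, centered and bounded, with variance $1-c$. Part (a) follows from Hoeffding's inequality and a union bound.

A $P\times N$ matrix $\Xi$ with independent centered entries bounded by $1$ satisfies $\|\Xi\|\le\mathrm{const}\,(\sqrt P+\sqrt N+u)$ with probability at least $1-2e^{-u^2}$ \cite[Theorem 4.4.5]{Ver}. We apply this to $\Xi=(\xi_i^\mu)$. The $\Omega^\mu$ are independent, with second moment at most $(1+\rho)N$ and fourth moment $O(N^2)$. By Chebyshev's inequality, $|\Omega|^2\le2(1+\rho)NP$ with probability tending to one. For all $s\in\{\pm1\}^N$ we have $|\Omega+\Xi s|\le|\Omega|+\|\Xi\|\sqrt N$. Together with (a), these bounds give (b). Taking expectations, they also give $\E B(t)^2=O(N)$ when the strategies are random.

For fixed $s$, the entries of $\Omega+\Xi s$ are independent sums of at least $N$ fair signs. Each has modulus at most $\delta_0\sqrt N$ with probability at most $2\delta_0$. So (c) fails with probability at most $2^N2^P(2\delta_0)^{n/16}$, which tends to zero if $\delta_0$ is small enough. \qed

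\section{Two speculators are rarely critical together}\label{app:double}

We prove Lemma~\ref{lem:double}. Call a round \emph{effective} if the prober dithers, with order $U$, and $|A|<\Lambda$. In such a round $\varphi(A)\equiv U$ modulo $1$. In every other round $\varphi(A)\in\Z+\{0,\pm\theta\}$.

Any set of at least $n/4$ histories contains at least $n/8$ calm ones. A dither is effective when the other agents cancel. So, whatever the past, the next round is effective and has its history in the set with probability at least $\mathrm{const}\,N^{-5/2}$. The window $[t-N^3,t)$ contains such a round, except with probability $\exp(-\mathrm{const}\sqrt N)$.

Fix $i\ne j$, and write $\Delta=(\Delta_i,\Delta_j)$ and $a_\tau=(\xi_i^{\mu(\tau)},\xi_j^{\mu(\tau)})$. For each of the eight nonzero pairs $a=(a',a'')\in\{0,\pm1\}^2$, the vector $a'\xi_j-a''\xi_i$ has at least $n/4$ nonzero entries, by Lemma~\ref{lem:typical}(a). Outside an event of probability $8\exp(-\mathrm{const}\sqrt N)$, the window therefore contains, for each such $a$, an effective round with $\det(a,a_\tau)\ne0$.

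Let $\tau_2$ be the last effective round of the window with $a_{\tau_2}\ne0$, and put $a=a_{\tau_2}$. Let $\tau_1$ be the last effective round of the window with $\det(a,a_{\tau_1})\ne0$. Then $\tau_1<\tau_2$. From time $\tau_1+1$ to time $t$, the number $\det(a,\Delta)$ changes by an integer, up to an error $2N^3\theta$. From time $\tau_2+1$ to time $t$, each component of $\Delta$ changes by an integer, up to an error $N^3\theta$. If $|\Delta_i(t)|\le\theta$ and $|\Delta_j(t)|\le\theta$, two events must therefore have occurred:
\begin{enumerate}
\item round $\tau_1$ is effective, $\det(a,a_{\tau_1})\ne0$, and $\det(a,\Delta(\tau_1+1))$ is within $4N^3\theta$ of $\Z$;
\item round $\tau_2$ is effective, $a_{\tau_2}=a$, and both components of $\Delta(\tau_2+1)$ are within $2N^3\theta$ of $\Z$.
\end{enumerate}

Now regard $\tau_1<\tau_2$ and $a$ as fixed. Each event requires a number $x-mU$ to be close to $\Z$. Here $U$ is the dither of that round, $m$ is a nonzero integer, and $x$ and $m$ are determined by the past and the current history. Since $mU$ is uniform modulo $1$, the conditional probabilities of the two events are at most $8N^3\theta$ and $4N^3\theta$. We sum their product over at most $8N^6$ choices of $(\tau_1,\tau_2,a)$ and $N^2$ choices of $(i,j)$. The result is $O(N^{14}\theta^2)$, and the exceptional events are negligible because $\theta$ is a fixed power of $N$. This proves the first claim.

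For the second claim, let $\tau$ be the last effective round of the window with $\xi_i^{\mu(\tau)}\ne0$. It exists except with probability $\exp(-\mathrm{const}\sqrt N)$. After it, $\Delta_i$ changes by an element of the countable set $\Z+\theta\Z$. For each fixed $\tau$, the probability that $\Delta_i(\tau)-\xi_i^{\mu(\tau)}U$ belongs to this set while $\xi_i^{\mu(\tau)}\ne0$ is zero. A union bound over $i$ completes the proof. \qed

\section{One strategy from the moments}\label{app:moments}

We prove Proposition~\ref{prop:moments}. In this appendix the constants in $O(\delta)$ depend only on $K$, and $\delta$ is small. We first suppose that the moments are known exactly, and treat the errors at the end.

By Eq.~\eqref{eq:mask}, $v$ is within $\delta$ of $x_I$ or $-x_I$. Let $V=vv^{\top}$. For a symmetric matrix $f$, write $f(v)=v^\top fv$. The fourth moments determine
\[
\cC f=\E[f(v)V],\qquad \Sigma=\E V=\cC\,\mathrm{Id}.
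\]
The operator $\cC$ is positive semidefinite on the Euclidean space of symmetric matrices.

\subsection{The algorithm}

A \emph{trial} with parameter $\lambda\in[1/(2N),1]$ has three steps.
\begin{enumerate}
\item Let $G$ be a standard Gaussian element of the space of symmetric matrices. Put $Y=\cC^{1/2}G$ and $W=(\mathrm{Id}+\delta^2\Sigma/\lambda)^{-1/2}$. Let $u$ be a unit eigenvector of $WYW$ for its largest eigenvalue.
\item Find the symmetric matrix $f$ which minimizes $J(f)=\E f(v)^2+\lambda|f|^2$ subject to $f(u)=1$. It is proportional to $(\cC+\lambda)^{-1}(uu^\top)$.
\item If $\E f(v)^2\ge1/(4N)$, compute
\[
r=\frac{\E\big[f(v)^2\,(u\cdot\tilde y)\,y\big]}{\sqrt n\;\E f(v)^2}.
\]
If moreover $|r|^2\ge0.9\,n$, \emph{accept}, and return $r$ with its entries rounded to the nearest integers.
\end{enumerate}
For each power of $2$ in $[1/(2N),1]$ we run $\lceil N^{3+1/\delta^4}\rceil$ independent trials, and we stop at the first acceptance.

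\subsection{An accepted trial is correct}

Grouping the terms according to the value of $I$ gives $r=\sum_jc_j\xi_j$. Here $c_j=0$ if $\Pr(I=j)=0$, and $\sum_j|c_j|\le\max|\tilde y|/\sqrt n\le1+o(1)$. By Lemma~\ref{lem:typical}(a),
\[
|r|^2/n\le\sum_jc_j^2+o(1)\le\max_j|c_j|+o(1).
\]
In an accepted trial some $|c_j|$ is thus at least $0.9-o(1)$, and the moduli of the other coefficients add up to at most $0.1+o(1)$. Every entry of $r$ is then within $0.2+o(1)$ of the corresponding entry of $\xi_j\sign c_j$. Rounding returns this vector exactly.

\subsection{Acceptance has polynomial probability}

Let $p_i=\Pr(I=i)$ and $\Sigma_i=\E(x_i\cdot v)^2$. Lemma~\ref{lem:typical}(b) gives $\sum_i(\Sigma_i+K/N)\le2K\sum_ip_i$. So there is an index $i$ with
\begin{equation}\label{eq:good}
p_i\ge\frac1{2N},\qquad\Sigma_i\le2Kp_i.
\end{equation}
Write $x=x_i$, and consider a trial with $p_i\le\lambda\le2p_i$.

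\emph{Step 1.} Let $\omega$ run over the probability space and let the $G_\omega$ be independent standard Gaussian numbers. The matrix $\sum_\omega\sqrt{\Pr(\omega)}\,G_\omega V_\omega$ has the same covariance as $Y$, so we may take it to be $Y$. The number
\[
G_*=\sum_{\omega:\,I=i}\sqrt{\Pr(\omega)/p_i}\;G_\omega
\]
is standard Gaussian, and
\[
Y=G_*\sqrt{p_i}\;\E[V\mid I=i]+Y',
\]
where $Y'$ is centered and independent of $G_*$.

For fixed symmetric $P\times P$ matrices $H_\omega$, the bound on Gaussian matrix series \cite[Theorem 4.1.1]{Tropp} reads
\[
\E\Big\|\sum_\omega G_\omega H_\omega\Big\|\le\Big(2\ln(2P)\,\Big\|\sum_\omega H_\omega^2\Big\|\Big)^{1/2}.
\]
Since $|Wv|\le1$, we have $\E(WVW)^2\preceq W\Sigma W\preceq(\lambda/\delta^2)\,\mathrm{Id}$. With Jensen's inequality this gives
\[
\E\|WY'W\|\le\E\|WYW\|\le2\sqrt{p_i\ln(2P)}/\delta .
\]
Consider the two independent events
\[
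\|WY'W\|\le4\sqrt{p_i\ln(2P)}/\delta,\qquad G_*\ge\sqrt{\ln(2P)}/\delta^2 .
\]
By Markov's inequality and the Gaussian tail, they occur together with probability at least $N^{-1/\delta^4}$ for large $N$. Assume from now on that they do.

We have $\|\E[V\mid I=i]-xx^\top\|\le2\delta$. The inequality $(1-(1+s)^{-1/2})^2\le s$, valid for $s\ge0$, and Eq.~\eqref{eq:good} give
\[
|Wx-x|^2\le\delta^2\Sigma_i/\lambda\le2K\delta^2 .
\]
Therefore
\[
\Big\|\frac{WYW}{G_*\sqrt{p_i}}-xx^\top\Big\|=O(\delta).
\]
It follows that $|u-x|=O(\delta)$, after changing the sign of $u$ if necessary. Such a change only reverses $r$.

\emph{Step 2.} If $I\ne i$, then $|x\cdot v|\le\delta+o(1)\le2\delta$. Hence
\[
\E(x\cdot v)^4\le p_i+4\delta^2\Sigma_i\le p_i(1+O(\delta)).
\]
Comparing $f$ with $xx^\top/(x\cdot u)^2$, we find
\begin{equation}\label{eq:J}
J(f)\le(p_i+\lambda)(1+O(\delta)).
\end{equation}
In particular $|f|\le2$. On the event $I=i$ we then have $|f(v)-1|\le|f|\,|V-uu^\top|=O(\delta)$, so that
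\[
\E\big[f(v)^2\,\mathbf 1\{I=i\}\big]=p_i(1+O(\delta)).
\]
The constraint $f(u)=1$ forces $|f|\ge1$, so the term $\lambda|f|^2$ is at least $\lambda$. Subtracting these two contributions from Eq.~\eqref{eq:J} leaves
\[
\E\big[f(v)^2\,\mathbf 1\{I\ne i\}\big]=O(\delta)\,p_i .
\]

\emph{Step 3.} On the event $I=i$ we have $(u\cdot\tilde y)\,y=\sqrt n\,(1+O(\delta))\,\xi_i$. Thus $c_i=1+O(\delta)$ and $\sum_{j\ne i}|c_j|=O(\delta)$. For small $\delta$ we obtain $|r|^2\ge0.95\,n$ and $\E f(v)^2\ge1/(3N)$, and the trial is accepted.

\subsection{Errors in the input}

Replace the estimate of $\cC$ by the nearest positive semidefinite operator on symmetric matrices. This does not increase its Euclidean error. For positive semidefinite operators $\|\hat\cC^{1/2}-\cC^{1/2}\|\le\|\hat\cC-\cC\|^{1/2}$, so the error in $\cC^{1/2}$ is at most $N^{-10}$. The error in $\Sigma$ is at most $\sqrt P\,N^{-20}$, and the error in $W$ is $O(N^{-18})$. Outside an event of probability $e^{-N}$ we have $|G|\le N^2$. The error in $WYW$ is then $O(N^{-8})=o(\sqrt{p_i})$, and step 1 still gives $|u-x|=O(\delta)$.

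In every trial, comparison with $uu^\top$ shows that the computed $f$ has $|f|^2=O(N)$. The errors in $J(f)$, in $\E f(v)^2$ and in the numerator of $r$ are therefore $O(N^{-19})$. So Eq.~\eqref{eq:J} still holds in the trials considered above. Whenever the first test of step 3 is passed, the error in $r$ is $o(1)$. All the inequalities used for correctness and for acceptance leave room for these errors.

A trial with the right $\lambda$ is thus accepted with probability at least $\frac12N^{-1/\delta^4}$. The probability that no trial is accepted is at most $e^{-N^2}$. \qed

\end{document}
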